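# Optimal Estimation of Heterogeneous Treatment Effects Using a Weak Instrument and Many Outcomes

Claude

*Autonomous unpublished manuscript*

**Summary.** An instrumental variable study with $n$ units and compliance rate $\rho$ contains about $n\rho$ compliers. Its estimates have the precision of only $n\rho^2$ observations, because the compliers cannot be recognized. We show that this loss need not be paid for each outcome. Suppose that $m$ outcomes follow generalized linear models on the compliers, with $s$ relevant covariates out of $p$ and weakly dependent errors. The instrument propensity score is estimated, and the outcomes of non-compliers are arbitrary. Any method that handles the outcomes one at a time has worst-case total squared error at least of order $t=ms/(n\rho^2)$, while an oracle who sees the compliers attains $\rho t$. We prove that the minimax rate is
$$\rho t+\log(1+t)$$
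when $n\rho^2\gtrsim s\log p$ and $t\ge\log(e/\rho)$. More generally, any sparse estimator designed for labelled compliers can be transferred to instrumental variable data, at the cost of a constant factor and an additive $\log(1/\rho)$. For linear models, a polynomial-time estimator attains the oracle rate once $m$ exceeds $n$ by logarithmic factors. With continuous covariates, a known propensity score and enough outcomes, the required sample size falls from $s/\rho^2$ to $s/\rho+1/\rho^2$, up to logarithms.

**Keywords:** causal inference; high-dimensional data; minimax rate; multiple outcomes; predictive recursion; weak instrument.

## 1. Introduction

**1.1 Overview.** Qiu, Tao and Zhou (2021) estimate covariate-specific treatment effects under unmeasured confounding. They place a sparse generalized linear model (GLM) on the compliers and fit it with the signed weights of Abadie (2003). Their theory holds the compliance rate $\rho$ fixed, although they point out that the effective sample size is much smaller than $n$. In their application $\rho$ is about $0.24$, dozens of covariates are selected, and several outcomes are analyzed in turn.

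How much is really lost because the compliers are unobserved? For one outcome the answer is familiar. A weighted average has signal of order $\rho$ and noise of order $n^{-1/2}$, so its variance exceeds that of an oracle by the factor $1/\rho$. This is why $n\rho^2$ measures the strength of an instrument (Staiger and Stock, 1997).

We show that the answer changes when the number of coefficients to be estimated exceeds $n\rho^2$. Let $m$ outcomes share $s$ relevant covariates, and put
$$t=\frac{ms}{n\rho^2}.\tag{1.1}$$
The total squared errors compare as follows.

| Procedure | Total squared error |
|---|---|
| Any method that treats the outcomes separately | at least $t$ |
| Oracle who knows the compliers | $\rho t$ |
| Best method based on the observed data | $\rho t+\log(1+t)$ |

The usual instrumental variable risk thus enters only through its logarithm. Once $ms\ge n\rho\log(e/\rho)$, revealing who the compliers are would not improve the rate. No model for the non-compliers is needed, and every outcome may be heavily confounded.

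There are three contributions. (i) We give a method that removes the noise from the outcomes of the compliers without knowing who they are. It yields an oracle inequality and a general transfer theorem. (ii) We prove a matching lower bound, which determines the minimax rate. (iii) For linear models we give a reduction to single-outcome problems. It provides a polynomial-time estimator, and it shows that consistent estimation is possible at sample sizes where no single outcome can be analyzed alone.

**1.2 Related literature.** The framework is that of Imbens and Angrist (1994). Belloni et al. (2017) and Sun and Tan (2022) treat average complier effects with many controls, and Qiu et al. (2021) treat the coefficients of the complier regression. Precision can be gained by predicting compliance from covariates (Kennedy et al., 2020; Coussens and Spiess, 2021) or by adding an observational sample (Oprescu and Kallus, 2024). Neither is assumed possible here.

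Imbens and Rubin (1997) and Cheng et al. (2009) exploit the mixture structure of a scalar outcome. The closest causal work is that of Mealli and Pacini (2013) and Mattei et al. (2013), who use a second outcome to sharpen bounds or posterior distributions. To our knowledge, no earlier result shows that additional outcomes change the dependence of the rate on $\rho$.

The problem is also related to list-decodable estimation, in which only a fraction $\rho$ of the data follows the model. Without covariates, the bounded-covariance guarantee of Charikar et al. (2017) has squared radius at least of order $\rho^{-1}\{1+m/(n\rho)\}$, which is larger than $t$. Diakonikolas et al. (2018) obtain squared radius $\log(1/\rho)$ for Gaussian data when $n$ exceeds $m$ by a power of $1/\rho$. Our results allow any $m$ and retain the oracle term $\rho t$.

Several tools are borrowed. The recursion in Section 3 is the predictive recursion of Newton (2002), and the inequality behind Lemma 2 comes from its analysis by Orseau et al. (2017). Tempered likelihoods are used as in Zhang (2006), pairwise comparisons as in Birgé (2006), and small-ball bounds as in Mendelson (2015). Section 4 draws on convex aggregation (Juditsky and Nemirovski, 2000), iterative hard thresholding (Jain et al., 2014), and the use of anti-concentration by Karmalkar et al. (2019).

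**1.3 Organization.** Section 2 states the model. Section 3 constructs the main estimator, and Section 4 gives the reduction for linear models. Section 5 contains the theorems, and Section 6 discusses their limits. Complete proofs are in the Supplementary Material (SM).

## 2. Model and Background

We observe $n$ independent copies of $(Y,D,Z,X)$. Here $Y\in\mathbb R^m$ is the vector of outcomes, $D$ is a binary treatment, $Z$ is a binary instrument, and $X\in\mathbb R^p$ may include an intercept. Write $D(z)$ and $Y(z,d)$ for the potential treatments and outcomes. Put
$$U=\mathbb I\{D(1)>D(0)\},\qquad \rho=\mathbb P(U=1),\qquad \pi(X)=\mathbb P(Z=1\mid X).$$
The complier indicator $U$ is not observed. Throughout, $L\ge3$ is a fixed constant and $0<\rho\le1/2$.

### 2.1. Assumptions and Identification

**Assumption 1.** (i) Given $X$, the instrument is independent of all potential treatments and outcomes. (ii) $Y(1,d)=Y(0,d)=:Y(d)$. (iii) $1/L\le\pi(X)\le1-1/L$. (iv) $D(1)\ge D(0)$.

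Let $W=(DX^{\mathrm T},(1-D)X^{\mathrm T})^{\mathrm T}$. This reparametrizes the model with treatment–covariate interactions and changes its sparsity by at most a factor of two. We call a matrix *$s$-sparse* if it has at most $s$ nonzero rows.

**Assumption 2.** The following conditions hold for the compliers.

(i) For an $s$-sparse $\Theta_0\in\mathbb R^{2p\times m}$ and a known function $b$ with $1/L\le\ddot b\le L$,
$$\mathbb E(Y\mid X,D,U=1)=\dot b(\Theta_0^{\mathrm T}W),\tag{2.1}$$
where $\dot b$ acts on each coordinate.

(ii) The error $\epsilon=Y-\dot b(\Theta_0^{\mathrm T}W)$ satisfies $\mathbb E(e^{v^{\mathrm T}\epsilon}\mid X,D,U=1)\le e^{Lv^{\mathrm T}v/2}$ for all $v\in\mathbb R^m$.

(iii) For every unit vector $v$, $\mathbb E\{(v^{\mathrm T}W)^2\mid U=1\}\ge1/L$ and $\mathbb E\{e^{(v^{\mathrm T}W)^2/L}\mid U=1\}\le2$.

Equation (2.1) is the local average response function of Qiu et al. (2021), imposed on each outcome. Part (ii) expresses the weak dependence of the errors. If $\Theta_0^{(1)}$ and $\Theta_0^{(0)}$ are the upper and lower halves of $\Theta_0$, the local covariate-specific treatment effects are
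$$\mathrm{LCSTE}(x)=\dot b(\Theta_0^{(1)\mathrm T}x)-\dot b(\Theta_0^{(0)\mathrm T}x)\in\mathbb R^m .$$

**Example 1.** For continuous outcomes, take $b(\eta)=\eta^2/2$. Part (ii) holds for Gaussian errors with any unknown covariance matrix of spectral norm at most $L$.

**Example 2.** For conditionally independent binary outcomes, take logistic models with bounded linear predictors. Continue $b(\eta)=\log(1+e^\eta)$ quadratically outside the range of the predictors. This leaves (2.1) unchanged and gives the bounds on $\ddot b$.

The weight of Abadie (2003) is
$$\kappa=1-\frac{D(1-Z)}{1-\pi(X)}-\frac{(1-D)Z}{\pi(X)} .$$
It equals one for compliers. For the other units, $(Y,D)$ does not depend on $Z$, and averaging over $Z$ gives zero. Hence, as in Abadie et al. (2002),
$$\mathbb E(\kappa\mid Y,D,X,U)=U,\qquad|\kappa-U|\le L.\tag{2.2}$$
Let $\tilde\kappa$ be the weight computed from a first-stage estimate $\tilde\pi$. We regard $\tilde\pi$ as fitted on a separate sample and condition on it.

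**Assumption 3.** $1/L\le\tilde\pi\le1-1/L$ and $\mathbb E\{\tilde\pi(X)-\pi(X)\}^2\le Ls\log(ep)/n$.

This is the rate of the trimmed logistic lasso when the first stage has $O(s)$ nonzero coefficients (Qiu et al., 2021, Lemma 1). It holds trivially for a lottery with known probabilities.

### 2.2. Connection to Existing Methods

Call an estimator *separable* if its $j$th column depends on the outcomes only through the $j$th one. The initial and debiased estimators of Qiu et al. (2021), applied to each outcome, are separable. So are two-stage least squares and doubly robust methods applied in the same way. Theorem 3 shows that no separable estimator improves on the order $t$, even if it is given the propensity score and the relevant covariates.

If $U$ were observed, (2.1) would be a multi-task regression with about $n\rho$ observations. Its rate is $s(m+\log p)/(n\rho)$ (Lounici et al., 2011), which has order $\rho t$ when $m\ge\log p$.

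## 3. Estimation Method

We write $|\cdot|$ for the Euclidean norm or the size of a set, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the spectral norm. Fix an error probability $\alpha\in(0,1)$. The positive constants $A,C_0,C,c$ depend only on $L$ and $\alpha$, and the last two may vary between occurrences. In particular, no constant depends on $\rho$ or $m$. The quantities $s,\rho,L$ are treated as known.

We start from a finite set $\mathcal N$ of $s$-sparse candidate matrices, with $\log|\mathcal N|\le H$ for some $H\ge1$. Suppose that one candidate is within distance $\delta$ of $\Theta_0$. For a large constant $A$, set
$$x=\frac H{n\rho},\qquad\lambda=\rho\min(x,1),\qquad K=e^{A(1+x)}\Big(1+\frac x\rho\Big),\qquad r^2=A(\delta^2+\log K).\tag{3.1}$$
The tempered working likelihood of unit $i$ is
$$f_i(\Theta)=\exp\Big[\frac1{2L^2}\Big\{Y_i^{\mathrm T}\Theta^{\mathrm T}W_i-\sum_{j=1}^m b\big((\Theta^{\mathrm T}W_i)_j\big)\Big\}\Big].$$

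*Step 1: denoising.* Ignore the instrument and fit a mixture of the candidates to all units. Start with the uniform distribution $\nu_1$ on $\mathcal N$. For $i=1,\dots,n$, compute
$$g_i=\sum_{\Theta}\nu_i(\Theta)f_i(\Theta),\qquad
\nu_{i+1}(\Theta)=\nu_i(\Theta)\Big\{1-\lambda+\lambda\frac{f_i(\Theta)}{g_i}\Big\},\tag{3.2}$$
$$\hat\eta_i=\sum_{\Theta}\frac{\nu_i(\Theta)f_i(\Theta)}{g_i}\,\Theta^{\mathrm T}W_i .\tag{3.3}$$
Each $\nu_i$ is a probability distribution. The vector $\hat\eta_i$ is a denoised version of $Y_i$ on the scale of the linear predictor. The mixture may be badly misspecified. We use only the fact that it cannot be much worse than any one candidate on many units.

*Step 2: local repair.* Let $T_\Theta=\{i:f_i(\Theta)\ge Kg_i\}$. For a pair of candidates, put $\hat\eta_i(\Theta_1,\Theta_2)=\hat\eta_i$ if $i\notin T_{\Theta_1}\cup T_{\Theta_2}$. Otherwise put $\hat\eta_i(\Theta_1,\Theta_2)=\Theta_k^{\mathrm T}W_i$, where $\Theta_k$ is the member of the pair with the larger $f_i$. Ties are broken by a fixed ordering of $\mathcal N$, so the definition is symmetric in the pair.

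*Step 3: selection.* Let $h(u)=\mathbb P\{u|N(0,1)|>1\}$ for $u\ge0$. Define
$$S(\Theta_1,\Theta_2)=\sum_{i=1}^n\tilde\kappa_i\,h\Big(\frac{|\hat\eta_i(\Theta_1,\Theta_2)-\Theta_1^{\mathrm T}W_i|}{r}\Big),\qquad
\hat\Theta\in\arg\min_{\Theta_1\in\mathcal N}\max_{\Theta_2\in\mathcal N}S(\Theta_1,\Theta_2).\tag{3.4}$$

The instrument enters only in Step 3. Because $h$ is an average over one-dimensional projections, the unrepaired part of $S$ has the complexity of a single-outcome regression. The repaired part has complexity $H$, but it involves few units.

It remains to choose $\mathcal N$. Let $\mathcal A$ be any estimator that maps $n_0\le n\rho/8$ observations to an $s$-sparse matrix. Set aside the first $\lceil2n_0/\rho\rceil$ units, and let
$$\mathcal N=\{\mathcal A(I):I\text{ is a subset of these units with }|I|=n_0\},\qquad H=n_0\log(3e/\rho).\tag{3.5}$$
Then run Steps 1–3 on the remaining units. With high probability, one of the subsets consists entirely of compliers.

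## 4. Reduction to a Single Outcome

The set (3.5) is exponentially large. For linear models there is a second construction, which uses the following condition. It still places no restriction on the outcomes of non-compliers.

**Assumption 4.** $b(\eta)=\eta^2/2$, $\|\Theta_0\|_F^2\le Lm$, and $\mathbb Ee^{(v^{\mathrm T}W)^2/L}\le2$ for every unit vector $v$.

Split the sample in half. For each unit $j$ in the first half, let $u_j=Y_j/|Y_j|$, or any unit vector if $Y_j=0$. On the second half, regard $u_j^{\mathrm T}Y$ as a scalar outcome and estimate its coefficient vector $\Theta_0u_j$ by $\hat\theta_j$. Let $\omega$ be a bound on the errors of these estimates. Lemmas 6 and 7 in the SM give two choices of $\hat\theta_j$ and $\omega$.

Let $\check\Theta$ be the matrix $\Theta$ that solves the second-order cone program
$$\min_{E,\{\beta_j\}}\ \|E\|_F^2+\omega\sum_j|\beta_j|\quad\text{subject to}\quad
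\Theta=E+\sum_j\beta_ju_j^{\mathrm T},\quad\max_j|\Theta u_j-\hat\theta_j|\le\omega .\tag{4.1}$$
The oracle least squares estimator is a combination of the observed outcome vectors. It is therefore enough to use the instrument along those directions.

## 5. Theoretical Results

All bounds hold in finite samples. The first is an oracle inequality for an arbitrary candidate set.

**Theorem 1.** Suppose that Assumptions 1–3 hold and $n\rho^2\ge C_0s\log(ep)$. Let $\mathcal N$ be a fixed set of $s$-sparse matrices with $\log|\mathcal N|\le H$, $H\ge1$, and $\min_{\Theta\in\mathcal N}\|\Theta-\Theta_0\|_F\le\delta$. With probability at least $1-\alpha$, the estimator (3.4) satisfies
$$\|\hat\Theta-\Theta_0\|_F^2\le C\Big\{\delta^2+\frac H{n\rho}+\log\Big(e+\frac H{n\rho^2}\Big)\Big\}.\tag{5.1}$$

The strength condition is the one that a single outcome would require. It involves neither $m$ nor $H$. The choice (3.5) gives a transfer theorem.

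**Theorem 2.** Suppose that Assumptions 1–3 hold, $n\rho^2\ge C_0s\log(ep)$, and $4\log(1/\alpha)\le n_0\le n\rho/8$. Suppose that $\mathcal A$, applied to $n_0$ independent compliers, has Frobenius error at most $\delta$ with probability at least $1-\alpha$. With probability at least $1-3\alpha$, the estimator based on (3.5) satisfies
$$\|\hat\Theta-\Theta_0\|_F^2\le C\Big\{\delta^2+\log\Big(e+\frac{n_0\log(1/\rho)}{n\rho^2}\Big)\Big\}\le C\{\delta^2+\log(1/\rho)\}.\tag{5.2}$$

Any further structure that $\mathcal A$ exploits, such as low rank or smoothness across outcomes, is inherited by $\hat\Theta$.

For the lower bounds, let $\mathcal P$ be the class of distributions that satisfy Assumptions 1, 2 and 4, have $\pi\equiv1/2$ and $N(0,I_m)$ complier errors, and have $X$ uniform on $[-\sqrt3,\sqrt3]^p$. Say that an estimator *has error at least $R$* if, for some distribution in $\mathcal P$, its squared Frobenius error is at least $R$ with probability at least $1/3$.

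**Theorem 3.** Let $s\le p$. The following hold even if the $s$ relevant covariates are known.

(i) If $ms\ge C_0$, every estimator has error at least $c\min\{m,\rho t+\log(1+t)\}$.

(ii) If $n\rho^2\le c$, every estimator has error at least $m/4$.

(iii) Every separable estimator has error at least $c\min(m,t)$.

Together these give the main result.

**Theorem 4.** Let $s\le p$, $n\rho^2\ge C_0s\log(ep)$ and $t\ge\log(e/\rho)$. There is an estimator that, under Assumptions 1–3, satisfies
$$\|\hat\Theta-\Theta_0\|_F^2\le CR_*,\qquad R_*=\frac{ms}{n\rho}+\log\Big(1+\frac{ms}{n\rho^2}\Big),\tag{5.3}$$
with probability at least $1-3\alpha$. Over the Gaussian linear class $\mathcal P$, every estimator has error at least $cR_*$, and every separable estimator has error at least $c\,ms/(n\rho^2)$.

If $ms\ge n\rho\log(e/\rho)$, then $R_*\le3ms/(n\rho)$. The oracle rate is then attained, and the gain over separable methods has the full order $1/\rho$. The bound also gives intervals for individual effects.

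**Corollary 1.** In Theorem 4, let $X_0$ be the covariates of a new complier and let $J$ be an independent, uniformly chosen outcome. Then the plug-in interval
$$\widehat{\mathrm{LCSTE}}_J(X_0)\pm C(R_*/m)^{1/2}$$
covers $\mathrm{LCSTE}_J(X_0)$ with probability at least $1-4\alpha$.

The last theorem concerns the estimator of Section 4.

**Theorem 5.** Suppose that Assumptions 1–4 hold.

(i) Let $\ell=\log(npm)$ and $n\rho^2\ge C_0s\ell^3$. There is a polynomial-time version of (4.1) for which, with probability at least $1-2\alpha$,
$$\|\check\Theta-\Theta_0\|_F^2\le C\frac{ms}{n\rho}\Big\{1+\Big(\frac{n\ell^3}m\Big)^{1/2}\Big\}.\tag{5.4}$$

(ii) Suppose instead that $\pi$ is known, that $\mathbb P(|v^{\mathrm T}X|\le y)\le Ly$ for all unit $v$ and $y>0$, and that
$$n\ge C_0\Big(\frac s\rho+\frac1{\rho^2}\Big)\log(np).\tag{5.5}$$
There is a version of (4.1) for which, with probability at least $1-2\alpha$,
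$$\frac1m\|\check\Theta-\Theta_0\|_F^2\le C\Big\{\frac s{n\rho}+\frac1{\rho^2}\Big(\frac sm\Big)^{1/2}\Big\}.\tag{5.6}$$

In (5.4), the ratio to the oracle rate does not involve $\rho$. Part (ii) allows $n\rho^2\ll s$, where every separable estimator is inconsistent by Theorem 3(iii). For large enough $m$, the average error (5.6) nevertheless has the oracle order. By Theorem 3(i) and (ii), both terms in (5.5) are necessary for a small average error, apart from the logarithm. The estimator in part (ii) is not claimed to run in polynomial time.

## 6. Discussion

The gain concerns the total error, and hence a typical outcome. It cannot hold for every prespecified outcome. If all other outcomes are independent noise, Theorem 3(iii) with $m=1$ applies to the remaining one. Some restriction on the dependence among the complier errors is also necessary, since $m$ copies of one outcome carry no new information.

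Three questions are left open.

1. For $1\le t<\log(e/\rho)$, the proof of Theorem 4 leaves an additive gap of order $\log\log(e/\rho)$ between the two bounds.
2. For $m\ll n$, we do not know whether (5.3) can be attained in polynomial time. Related contamination models show evidence of computational barriers (Diakonikolas et al., 2025; Compton and Schramm, 2026).
3. The constants have not been optimized, and the methods have not been evaluated numerically. Corollary 1 establishes an attainable width, but calibrating it for practical use needs further work.

# Supplementary Material

Write $\mathcal C=\{i:U_i=1\}$, $\eta_i=\Theta_0^{\mathrm T}W_i$ and $d_i(\Theta)=(\Theta-\Theta_0)^{\mathrm T}W_i$. Assumption 2 implies
$$L^{-1}I\preceq\mathbb E(WW^{\mathrm T}\mid U=1)\preceq LI,\qquad \mathbb E(\epsilon\epsilon^{\mathrm T}\mid X,D,U=1)\preceq LI .$$

We use three standard bounds for a class $\mathcal B$ of sets with VC dimension $V\ge1$ and shatter coefficients $\mathcal S(k)$. Here $P_n$ is the empirical measure of $n$ independent draws from $P$.

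- **(V1)** For fixed points $o_i$ and independent centered $\xi_i\in[-1,1]$, $\mathbb E\sup_{B\in\mathcal B}|\sum_{i\le n}\xi_i\mathbb I(o_i\in B)|\le C(nV)^{1/2}$.
- **(V2)** $\mathbb E\sup_{B\in\mathcal B}|P_nB-PB|\le C(V/n)^{1/2}$.
- **(V3)** With probability at least $1-e^{-y}$, every $B\in\mathcal B$ satisfies $|P_nB-PB|\le PB/4+C\{1+\log\mathcal S(2n)+y\}/n$.

See Vershynin (2018, Section 8.3) for the first two and Boucheron et al. (2005, Section 5.1) for the third. We apply them to the sets $\{(y,w):|y-v^{\mathrm T}w|>r\}$ and their complements, where $r\ge0$ and $v$ has at most $2s$ nonzero entries. Each such set is a union of two half-spaces in one of at most $(2p)^{2s}$ coordinate subspaces. Sauer's lemma gives $V\le Cs\log(ep)$ and $\log\mathcal S(2n)\le Cs\log(np)$.

## 1 Proof of Theorem 1

Fix $\Theta_*\in\mathcal N$ with $\|\Theta_*-\Theta_0\|_F\le\delta$, and put $\tau^2=\delta^2+\log K$. We take $A\ge1$, so $\log K\ge1+x$. The constants in Lemmas 1–4 do not depend on $A$, or on $C_0$ once it is large.

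**Lemma 1.** Let $n\rho\ge C_0s\log(ep)$. There is $c_1>0$ such that the following holds with probability at least $1-\alpha/4$. First, $n\rho/2\le|\mathcal C|\le2n\rho$. Second, for every $2s$-sparse $\Delta$ and every $I\subset\mathcal C$ with $|\mathcal C\setminus I|\le c_1n\rho$,
$$\sum_{i\in I}|\Delta^{\mathrm T}W_i|^2\ge c_1^3n\rho\|\Delta\|_F^2.\tag{S.1.1}$$

*Proof.* The first claim is a Chernoff bound. By Assumption 2(iii) and the Paley–Zygmund inequality, every unit vector $v$ satisfies
$$\mathbb P(|v^{\mathrm T}W|>c\mid U=1)\ge c.\tag{S.1.2}$$
Apply (V2) and Markov's inequality conditionally on $\mathcal C$. For a small $c_1$, every unit $v$ with at most $2s$ nonzero entries then has $|v^{\mathrm T}W_i|>c_1$ for at least $2c_1n\rho$ compliers. At least $c_1n\rho$ of them lie in $I$. Apply this to each nonzero column of $\Delta$ and sum. □

The next lemma is deterministic, so it is unaffected by the behavior of the non-compliers.

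**Lemma 2.** Let $N=\max_{\Theta\in\mathcal N}|T_\Theta|$. If $x\ge1$, then $N\le3n\rho/A$. If $x\le1$, then $NH\le3(n\rho)^2/A$.

*Proof.* Since $\nu_1(\Theta)\ge e^{-H}$ and $\nu_{n+1}(\Theta)\le1$, the recursion (3.2) gives
$$\sum_{i=1}^n\log\{1-\lambda+\lambda f_i(\Theta)/g_i\}\le H .$$
For $y\ge0$ we have $1-\lambda+\lambda y\ge(1-\lambda)(1+\lambda y)$. Also $-\log(1-\lambda)\le2\lambda$ and $n\lambda\le H$. Therefore
$$|T_\Theta|\log(1+\lambda K)\le\sum_{i=1}^n\log\{1+\lambda f_i(\Theta)/g_i\}\le3H .$$
By (3.1), $\lambda K\ge e^{A(1+x)}x\min(x,1)$. If $x\ge1$, this gives $\log(1+\lambda K)\ge Ax$. If $x\le1$, concavity gives $\log(1+\lambda K)\ge\log(1+x^2e^A)\ge Ax^2$. Substitute $H=n\rho x$. □

**Lemma 3.** With probability at least $1-\alpha/4$,
$$\max_{\Theta\in\mathcal N}\sum_{i\in\mathcal C}|\hat\eta_i(\Theta,\Theta_*)-\eta_i|^2\le Cn\rho\tau^2.\tag{S.1.3}$$

*Proof.* For a complier, Taylor's theorem gives
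$$\log\frac{f_i(\Theta)}{f_i(\Theta_0)}=\frac{\epsilon_i^{\mathrm T}d_i(\Theta)-Q_i(\Theta)}{2L^2},\qquad
\frac{|d_i(\Theta)|^2}{2L}\le Q_i(\Theta)\le\frac{L|d_i(\Theta)|^2}2.\tag{S.1.4}$$
Put $a=1/(8L^3)$ and define
$$e_i(\Theta)=\frac{f_i(\Theta)}{f_i(\Theta_0)}e^{a|d_i(\Theta)|^2},\qquad
\bar e_i=\sum_\Theta\nu_i(\Theta)e_i(\Theta),\qquad
z_i=\max\Big\{0,\log\frac{f_i(\Theta_0)}{f_i(\Theta_*)}\Big\}.$$
Condition on $(X_k,D_k,U_k)_{k\le n}$ and on $Y_1,\dots,Y_{i-1}$. This fixes $\nu_i$. For $i\in\mathcal C$, Assumption 2(ii) and (S.1.4) bound the conditional mean of $e_i(\Theta)$ by
$$\exp\Big\{\Big(\frac1{8L^3}-\frac1{4L^3}+a\Big)|d_i(\Theta)|^2\Big\}=1 .$$
The same bound holds for $\bar e_i$.

We now compare the denoising error with these variables. If $i\notin T_\Theta\cup T_{\Theta_*}$, then $f_i(\Theta_*)<Kg_i$. Jensen's inequality applied to (3.3) gives
$$e^{a|\hat\eta_i-\eta_i|^2}\le\bar e_i\,\frac{f_i(\Theta_0)}{g_i}\le Ke^{z_i}\bar e_i .$$
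Otherwise, Step 2 selects $\Theta^\dagger\in\{\Theta,\Theta_*\}$ with $f_i(\Theta^\dagger)\ge f_i(\Theta_*)$, and
$$e^{a|d_i(\Theta^\dagger)|^2}=e_i(\Theta^\dagger)\frac{f_i(\Theta_0)}{f_i(\Theta^\dagger)}\le e^{z_i}e_i(\Theta^\dagger).$$
Put $M_i(\Theta)=\{\bar e_i+e_i(\Theta)+e_i(\Theta_*)\}/3$. In both cases,
$$a|\hat\eta_i(\Theta,\Theta_*)-\eta_i|^2\le\log(3K)+z_i+\log M_i(\Theta).\tag{S.1.5}$$

Successive conditioning shows that $\mathbb E\prod_{i\in\mathcal C}M_i(\Theta)\le1$. By Markov's inequality and a union bound, with probability at least $1-\alpha/8$,
$$\max_{\Theta\in\mathcal N}\sum_{i\in\mathcal C}\log M_i(\Theta)\le H+\log(8/\alpha)\le Cn\rho\tau^2 .$$
By (S.1.4), $\mathbb E(z_i\mid U_i=1)\le C(\delta+\delta^2)\le C\tau^2$. Hence $\sum_{i\in\mathcal C}\{\log(3K)+z_i\}\le Cn\rho\tau^2$ with probability at least $1-\alpha/8$. Summing (S.1.5) over $\mathcal C$ proves the lemma. □

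Let $S^\circ$ be the score (3.4) with $U_i$ in place of $\tilde\kappa_i$.

**Lemma 4.** With probability at least $1-\alpha/4$,
$$\max_{\Theta_1,\Theta_2\in\mathcal N}|S(\Theta_1,\Theta_2)-S^\circ(\Theta_1,\Theta_2)|\le Cn\rho\,(C_0^{-1/2}+A^{-1/2}).$$

*Proof.* It suffices to bound the expectation. Since $0\le h\le1$ and $|\tilde\kappa-\kappa|\le L^2|\tilde\pi-\pi|$, Assumption 3 shows that replacing $\tilde\kappa_i$ by $\kappa_i$ costs at most
$$C\{ns\log(ep)\}^{1/2}\le Cn\rho\,C_0^{-1/2}.\tag{S.1.6}$$

Next condition on $(Y_i,D_i,X_i,U_i)_{i\le n}$. This fixes everything computed in Steps 1 and 2. By (2.2), the variables $\xi_i=\kappa_i-U_i$ are independent, centered and bounded by $L$.

First consider the score without repairs. For $\zeta\sim N(0,I_m)$ and $y\in\mathbb R^m$, we have $h(|y|/r)=\mathbb P(|\zeta^{\mathrm T}y|>r)$. The vector $\Theta\zeta$ has at most $s$ nonzero entries. Taking the supremum below over all such vectors $v$,
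$$\mathbb E\max_{\Theta\in\mathcal N}\Big|\sum_i\xi_ih\Big(\frac{|\hat\eta_i-\Theta^{\mathrm T}W_i|}r\Big)\Big|
\le\mathbb E_\zeta\mathbb E\sup_{v}\Big|\sum_i\xi_i\mathbb I\{|\zeta^{\mathrm T}\hat\eta_i-v^{\mathrm T}W_i|>r\}\Big| .$$
By (V1), the right side is also bounded by (S.1.6).

For each pair of candidates, the repairs add a sum $\sum_i\xi_iw_i$. The $w_i\in[-1,1]$ are fixed, and at most $2N$ of them are nonzero. If $x\ge1$, this sum is at most $2LN\le6Ln\rho/A$ in absolute value, by Lemma 2. If $x\le1$, Hoeffding's inequality and Lemma 2 bound the expected maximum over the at most $e^{2H}$ pairs by $C(NH)^{1/2}\le Cn\rho A^{-1/2}$. □

*Proof of Theorem 1.* By Markov's inequality, $\sum_{i\in\mathcal C}|d_i(\Theta_*)|^2\le Cn\rho\delta^2$ with probability at least $1-\alpha/4$. Work on the intersection of this event with those of Lemmas 1, 3 and 4.

Since $h(u)\le u^2$ and $r^2=A\tau^2$, inequality (S.1.3) gives
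$$\max_{\Theta}S^\circ(\Theta_*,\Theta)\le\frac2{r^2}\max_\Theta\sum_{i\in\mathcal C}\big\{|\hat\eta_i(\Theta,\Theta_*)-\eta_i|^2+|d_i(\Theta_*)|^2\big\}\le\frac{Cn\rho}A .$$
By (3.4), $S(\hat\Theta,\Theta_*)\le\max_\Theta S(\Theta_*,\Theta)$. Lemma 4 therefore yields
$$S^\circ(\hat\Theta,\Theta_*)\le Cn\rho\,(C_0^{-1/2}+A^{-1/2})\le0.3\,c_1n\rho$$
when $A$ and $C_0$ are large enough.

We have $h(u)>0.3$ for $u\ge1$. Thus the set
$$I=\{i\in\mathcal C:|\hat\eta_i(\hat\Theta,\Theta_*)-\hat\Theta^{\mathrm T}W_i|\le r\}$$
omits at most $c_1n\rho$ compliers. By (S.1.1) and (S.1.3),
$$c_1^3n\rho\|\hat\Theta-\Theta_0\|_F^2\le\sum_{i\in I}|d_i(\hat\Theta)|^2\le2|\mathcal C|r^2+Cn\rho\tau^2\le CAn\rho\tau^2 .$$
Finally, $\tau^2=\delta^2+A\{1+H/(n\rho)\}+\log\{1+H/(n\rho^2)\}$. This proves (5.1). □

## 2 Proof of Theorem 2

Let $N_0=\lceil2n_0/\rho\rceil$, so that $N_0\le n/2$. Then $|\mathcal N|\le(eN_0/n_0)^{n_0}\le e^H$. By a Chernoff bound, the first $N_0$ units contain at least $n_0$ compliers with probability at least $1-e^{-n_0/4}\ge1-\alpha$. Given the indicators $U_i$, the first $n_0$ of these compliers are an independent sample from the complier distribution. Hence, with probability at least $1-2\alpha$, some candidate is within $\delta$ of $\Theta_0$.

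Apply Theorem 1 to the remaining units, conditionally on $\mathcal N$. With $y=n_0/(n\rho)\le1$, concavity gives
$$\frac H{n\rho}\le Cy\log(1+1/\rho)\le C\log(1+y/\rho).$$
This term is absorbed by the logarithm in (5.2). The second inequality in (5.2) follows from $y\le1$. □

## 3 Proof of Theorem 3

Let $Z$ be a fair coin independent of $X$. Independently of both, each unit is a complier with probability $\rho$ and an always-taker otherwise. Let $X_{[s]}$ denote the first $s$ covariates. For $\Delta\in\mathbb R^{s\times m}$, give the compliers
$$Y(1)\sim N(\Delta^{\mathrm T}X_{[s]},I_m).$$
Unless stated otherwise, all other potential outcomes are $N(0,I_m)$. The resulting law $P_\Delta$ belongs to $\mathcal P$ when $\|\Delta\|_F^2\le m$. We use the bounds $|X_{[s]}|^2\le3s$ and $\mathbb Ee^{v^{\mathrm T}X}\le e^{|v|^2/2}$.

*Part (i).* The observed laws $P_\Delta$ and $P_0$ differ only when $Z=1$. There the conditional law of $Y$ under $P_\Delta$ is $(1-\rho)N(0,I)+\rho N(\Delta^{\mathrm T}X_{[s]},I)$. Convexity and the inequality $\mathrm{KL}\le\chi^2$ give
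$$\mathrm{KL}(P_\Delta,P_0)\le\min\big\{\rho\|\Delta\|_F^2,\ \rho^2\big(\mathbb Ee^{|\Delta^{\mathrm T}X_{[s]}|^2}-1\big)\big\}.\tag{S.3.1}$$

For an absolute constant $C_1$, at least half of all sign matrices $\Sigma\in\{-1,1\}^{s\times m}$ satisfy $\|\Sigma\|^2\le C_1\max(s,m)$ (Vershynin, 2018, Theorem 4.4.5). A Hamming ball of radius $ms/4$ contains at most a fraction $e^{-ms/8}$ of all sign matrices. Greedy selection therefore gives at least $e^{ms/8}/2$ matrices with this norm bound and pairwise Hamming distances at least $ms/4$.

For $\tau>0$, put $\Delta=\tau\Sigma/(ms)^{1/2}$. These matrices have Frobenius norm $\tau$ and mutual distances at least $\tau$. They also satisfy $\|\Delta\|^2\le C_1\tau^2/\min(s,m)$. Since $ms\ge C_0$, Fano's inequality gives error at least $\tau^2/4$ provided that
$$n\,\mathrm{KL}(P_\Delta,P_0)\le ms/32.\tag{S.3.2}$$

The first bound in (S.3.1) verifies (S.3.2) for $\tau^2=c\min(m,\rho t)$.

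Now take $\tau^2=c\min\{m,\log(1+t)\}$. If $s\le m$, then $|\Delta^{\mathrm T}X_{[s]}|^2\le3C_1\tau^2$. If $s>m$, then $\|\Delta\|^2\le1/4$ for small $c$. In that case, with $\zeta\sim N(0,I_m)$,
$$\mathbb Ee^{|\Delta^{\mathrm T}X_{[s]}|^2}=\mathbb Ee^{\sqrt2\zeta^{\mathrm T}\Delta^{\mathrm T}X_{[s]}}\le\mathbb Ee^{|\Delta\zeta|^2}=\det(I-2\Delta^{\mathrm T}\Delta)^{-1/2}\le e^{2\tau^2}.$$
In both cases, for an absolute constant $C_2$ and $c\le1/(32C_2)$,
$$n\,\mathrm{KL}(P_\Delta,P_0)\le n\rho^2\{(1+t)^{C_2c}-1\}\le C_2c\,n\rho^2t\le ms/32 .$$
The larger of the two choices of $\tau$ proves (i).

*Part (ii).* Compare $\Delta=0$ with the matrix whose first row consists of ones and whose other rows vanish. Their squared distance is $m$. Under both hypotheses, give the always-takers the equal mixture of the two complier laws for $Y(1)$. The observed laws then differ only in a mixing weight, which is $(1-\rho)/2$ or $(1+\rho)/2$. Their divergence is at most
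$$\rho\log\frac{1+\rho}{1-\rho}\le3\rho^2 .$$
If $n\rho^2\le c$, Pinsker's inequality bounds the total variation distance between the two samples by $1/3$. Any test then errs with probability at least $1/3$ under one hypothesis, which proves (ii).

*Part (iii).* Give the entries of $\Delta$ independent uniform signs and common magnitude $\varepsilon$, where $\varepsilon^2=c/\max(n\rho^2,s)$. The law of the data for outcome $j$ depends only on column $j$. Flip one sign in that column, and let $\eta$ and $\eta'$ be the two complier means. Then $(\eta-\eta')^2\le12\varepsilon^2$, and $\mathbb Ee^{2\eta^2},\mathbb Ee^{2\eta'^2}\le(1-4s\varepsilon^2)^{-1/2}\le2$.

Let $\phi_\eta$ be the $N(\eta,1)$ density. It satisfies $\int(\partial_\eta\phi_\eta)^2/\phi_0=(1+\eta^2)e^{\eta^2}\le e^{2\eta^2}$. The $\chi^2$ divergence for one observation is therefore at most
$$\frac{\rho^2}{1-\rho}\,\mathbb E\int\frac{(\phi_\eta-\phi_{\eta'})^2}{\phi_0}\le2\rho^2\,\mathbb E\{(\eta-\eta')^2(e^{2\eta^2}+e^{2\eta'^2})\}\le96\rho^2\varepsilon^2 .$$
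For small $c$, the total variation distance between the two samples is at most $0.1$. A separable estimator thus misses each sign with probability at least $0.45$.

The fraction $F$ of missed signs lies in $[0,1]$ and has mean at least $0.45$. Hence $\mathbb P(F\ge0.1)>1/3$. The squared error is at least $Fms\varepsilon^2=Fc\min(t,m)$. These probabilities are averaged over the prior, so the bound holds for at least one $\Delta$. □

## 4 Proof of Theorem 4 and Corollary 1

The conditions imply $m\ge C_0\log(ep)$ and $t\le m$. The lower bounds therefore follow from Theorem 3(i) and (iii).

For the upper bound, take $n_0=\min(ms,\lfloor n\rho/8\rfloor)$. Let $\mathcal A$ maximize $\sum_i\log f_i(\Theta)$ over $s$-sparse matrices. Apply it to $n_0$ compliers and denote its error by $\Delta$. By (S.1.4),
$$\frac1{2L}\sum_i|\Delta^{\mathrm T}W_i|^2\le\sum_i\epsilon_i^{\mathrm T}\Delta^{\mathrm T}W_i .\tag{S.4.1}$$

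Given the design, the stacked vector $(\Delta^{\mathrm T}W_i)_i$ lies in one of at most $(2p)^{2s}$ fixed subspaces of dimension at most $2ms$. The stacked error vector is sub-Gaussian with variance proxy $L$. Take a $1/2$-net of size at most $5^{2ms}$ on the unit sphere of each subspace. A union bound shows that, with probability at least $1-\alpha/2$, the right side of (S.4.1) is at most
$$C\big[s\{m+\log(ep)\}\big]^{1/2}\Big(\sum_i|\Delta^{\mathrm T}W_i|^2\Big)^{1/2}.$$
Thus $\sum_i|\Delta^{\mathrm T}W_i|^2\le Cms$.

Since $n_0$ is a large multiple of $s\log(ep)$, the argument of Lemma 1 bounds this sum below by $cn_0\|\Delta\|_F^2$ with probability at least $1-\alpha/2$. Theorem 2 therefore applies with $\delta^2=Cms/n_0\le C(1+\rho t)$. It gives
$$\|\hat\Theta-\Theta_0\|_F^2\le C\big[\rho t+\log\{e+t\log(1/\rho)\}\big].$$
Because $t\ge\log(e/\rho)$, the logarithm is at most $\log(e+t^2)\le C\log(1+t)$. This proves (5.3).

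For Corollary 1, note that $\dot b$ is $L$-Lipschitz and $\mathbb E(XX^{\mathrm T}\mid U=1)\preceq2LI$. Given the data, the mean squared error of $\widehat{\mathrm{LCSTE}}_J(X_0)$ is thus at most $C\|\hat\Theta-\Theta_0\|_F^2/m$. Markov's inequality completes the proof. □

## 5 Proof of Theorem 5

We first analyze (4.1), and then construct the two single-outcome estimators. Lemmas 6 and 7 use only the second half of the sample.

**Lemma 5.** Let $n\rho\ge C_0s\log(ep)$. With probability at least $1-\alpha$ over the first half of the sample, the inequality $\max_j|\hat\theta_j-\Theta_0u_j|\le\omega$ implies
$$\|\check\Theta-\Theta_0\|_F^2\le C\Big\{\frac{ms}{n\rho}+\omega(ms)^{1/2}\Big\}.$$

*Proof.* Let $\mathcal C_1$ be the set of compliers in the first half. Let $w_j$ be the subvector of $W_j$ indexed by $s$ rows that include all nonzero rows of $\Theta_0$. Put $G=\sum_{j\in\mathcal C_1}w_jw_j^{\mathrm T}$. Lemma 1 gives $G\succeq cn\rho I$ with probability at least $1-\alpha/4$.

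For $j\in\mathcal C_1$, let $\beta_j^\circ=|Y_j|G^{-1}w_j$, padded with zeros. Put $\beta_j^\circ=0$ for the other units. Then $\sum_j\beta_j^\circ u_j^{\mathrm T}$ is the oracle least squares estimator. Let $E^\circ=\Theta_0-\sum_j\beta_j^\circ u_j^{\mathrm T}$.

Given the design and the indicators $U_j$, the mean of $\|E^\circ\|_F^2$ is at most $Lm\operatorname{tr}G^{-1}\le Cms/(n\rho)$. Assumptions 2 and 4 give $\mathbb E(|w_j||Y_j|\mid U_j=1)\le C(ms)^{1/2}$. By Markov's inequality, with probability at least $1-\alpha$,
$$V_0:=\|E^\circ\|_F^2+\omega\sum_j|\beta_j^\circ|\le C\Big\{\frac{ms}{n\rho}+\omega(ms)^{1/2}\Big\}.$$

Under the stated condition, $(E^\circ,\{\beta_j^\circ\})$ is feasible in (4.1). The minimizer $(\check E,\{\check\beta_j\})$ therefore has objective value at most $V_0$. Moreover, $\Delta=\check\Theta-\Theta_0$ satisfies $|\Delta u_j|\le2\omega$ for all $j$. Hence
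$$\|\Delta\|_F^2=\sum_j(\check\beta_j-\beta_j^\circ)^{\mathrm T}\Delta u_j+\operatorname{tr}\{(\check E-E^\circ)^{\mathrm T}\Delta\}\le4V_0+2V_0^{1/2}\|\Delta\|_F .$$
It follows that $\|\Delta\|_F^2\le11V_0$. □

The same argument applies if the constraint and the optimal value are met only within a factor of two. An approximate solution of (4.1) therefore suffices.

**Lemma 6.** Under the conditions of Theorem 5(i), for each fixed unit vector $u$ there is a polynomial-time estimator with
$$|\hat\theta-\Theta_0u|\le C\omega_0,\qquad\omega_0=\{s\ell^3/(n\rho^2)\}^{1/2},$$
with probability at least $1-n^{-2}$.

*Proof.* Write $y=u^{\mathrm T}Y$, $\theta_0=\Theta_0u$ and $M=\mathbb E(WW^{\mathrm T}\mid U=1)$. Let $\mathcal H$ keep the $s'=\lceil(1+L^4)s\rceil$ entries of a vector that are largest in absolute value. Let $[\,\cdot\,]_B$ denote truncation to $[-B,B]$.

Divide the data into $\lceil2L^4\ell\rceil$ batches of size $n'\ge cn/\ell$. Start from $\theta^0=0$ and $R_0=(Lm)^{1/2}$. On batch $k$, compute
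$$\hat G_k=\frac1{n'\rho}\sum_i\tilde\kappa_iW_i[y_i-W_i^{\mathrm T}\theta^k]_{B_k},\qquad\theta^{k+1}=\mathcal H(\theta^k+\hat G_k/L).$$
Here $B_k=C(1+R_k)\ell^{1/2}$, and $R_k$ is defined recursively in (S.5.2).

Condition on the earlier batches, and suppose that $|\theta^k-\theta_0|\le R_k$. By (2.2), the difference $\hat G_k-M(\theta_0-\theta^k)$ is a sum of three terms.

- *Truncation bias.* On compliers the residual is sub-Gaussian with scale $C(1+R_k)$. This bias therefore has Euclidean norm at most $C(1+R_k)/n$.
- *First-stage bias.* By the Cauchy–Schwarz inequality and Assumptions 3 and 4, it has norm at most $CB_k\{s\log(ep)/(n\rho^2)\}^{1/2}$.
- *Sampling error.* Each coordinate of each summand is sub-Gaussian with scale $CB_k$. The maximum norm of this error is at most $CB_k\{\ell/(n'\rho^2)\}^{1/2}$ with probability at least $1-n^{-3}$.

On any set of $s+s'$ coordinates, their sum has Euclidean norm at most $C\omega_0(1+R_k)$.

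For a vector $z$, let $I$ be the set of coordinates kept by $\mathcal H$, and let $I_0$ be the support of $\theta_0$. Then $\mathcal H(z)-\theta_0=(z-\theta_0)_{I\cup I_0}-z_{I_0\setminus I}$. No entry of $z$ in $I_0\setminus I$ exceeds an entry in $I\setminus I_0$ in absolute value. Therefore $|z_{I_0\setminus I}|^2\le\{s/(s'-s)\}|z_{I\setminus I_0}|^2$, and
$$|\mathcal H(z)-\theta_0|\le(1+L^{-2})\,|(z-\theta_0)_{I\cup I_0}|.\tag{S.5.1}$$
Since $M/L$ has eigenvalues in $[L^{-2},1]$, (S.5.1) gives
$$|\theta^{k+1}-\theta_0|\le R_{k+1}:=(1-L^{-4})R_k+C\omega_0(1+R_k).\tag{S.5.2}$$
For large $C_0$ we have $C\omega_0\le L^{-4}/2$. After the last batch, $R_k\le e^{-\ell}R_0+C\omega_0\le C\omega_0$. A union bound over the batches finishes the proof. □

**Lemma 7.** Under the conditions of Theorem 5(ii), for each fixed unit vector $u$ there is an estimator with $|\hat\theta-\Theta_0u|\le C\rho^{-2}$ with probability at least $1-n^{-2}$.

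*Proof.* Treat the arms $d=0,1$ separately. Put $y=u^{\mathrm T}Y$, $v_0=\Theta_0^{(d)}u$, $r_0=(2L)^{1/2}$ and $q=\rho/(8L)$. For $v$ with at most $s$ nonzero entries, let
$$B_v=\{D=d,\ |y-v^{\mathrm T}X|\le r_0\}.$$
Since $\mathbb P(U=1,D=d)\ge\rho/L$, Chebyshev's inequality gives $\mathbb P(B_{v_0})\ge4q$.

Split the data into two equal parts. On the first part, call $v$ admissible if $B_v$ has empirical probability at least $2q$. By (V3) and (5.5), with probability at least $1-n^{-3}$, the vector $v_0$ is admissible and every admissible $v$ has $\mathbb P(B_v)\ge q$.

Let $R=4Lr_0/q^2$. If $|v-v'|\ge R$, the anti-concentration condition gives
$$\mathbb P(B_v\cap B_{v'})\le\mathbb P\{|(v-v')^{\mathrm T}X|\le2r_0\}\le q^2/2 .$$
Consider $k$ admissible vectors with mutual distances at least $R$. Let $\mu\ge kq$ be the expected number of their events that occur. The second moment of that number shows that $\mu^2\le\mu+k^2q^2/2\le\mu+\mu^2/2$. Thus $\mu\le2$ and $k\le2/q$. A maximal $R$-separated list of admissible vectors therefore has at most $2/q$ members, one of which is within $R$ of $v_0$.

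On the second part, choose the member of the list that minimizes the sample mean of
$$\kappa\,\mathbb I\{D=d,\ |y-v^{\mathrm T}X|>AR\}.$$
By (2.2), its expectation is $\rho\,\mathbb P(D=d,|y-v^{\mathrm T}X|>AR\mid U=1)$. If $|v-v_0|\le R$, this is at most $C\rho/A^2$ by Chebyshev's inequality. If $|v-v_0|\ge CAR$, it is at least $c\rho$ by (S.1.2) and Chebyshev's inequality for $u^{\mathrm T}\epsilon$ given $(X,D)$.

Choose $A$ so that $C/A^2\le c/4$. Since $n\rho^2\ge C_0\log n$, Hoeffding's inequality shows that all the sample means are within $c\rho/4$ of their expectations, with probability at least $1-n^{-3}$. The selected vector is then within $CAR\le C\rho^{-2}$ of $v_0$. Combining the two arms proves the lemma. □

*Proof of Theorem 5.* The directions $u_j$ are independent of the second half of the sample. Apply Lemma 6 or Lemma 7 to each of them. By a union bound, all the estimates have the stated accuracy with probability at least $1-1/n\ge1-\alpha$. Lemma 5 with $\omega=C\omega_0$ gives (5.4), because
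$$\omega_0(ms)^{1/2}=\frac{ms}{n\rho}\Big(\frac{n\ell^3}m\Big)^{1/2}.$$
Lemma 5 with $\omega=C\rho^{-2}$ gives (5.6). □
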